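\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
  {\LARGE\bfseries
    Repairing Long MDS Array Codes over a Fixed Field:\\[0.3em]
    Approaching the Cut-Set and Counting Bounds\par}
\end{center}
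\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How much must be downloaded to repair an $(n,n-r,\ell)$ MDS array code over a fixed field $\F_q$ whose length is exponential in its sub-packetization, say $n\approx q^{x\ell}$? Under linear exact repair, the cut-set bound and a counting bound force the average helper to send at least a fraction
\[
  \max\{1/r,\ x\}-o(1)
\]
of its block. We construct codes that approach this value at all nodes simultaneously, as $\ell\to\infty$ through suitably divisible integers.

For $r=2$, codes drawn from Andr\'e spreads attain it asymptotically for every $x\le 1/2$ and for $x=2/3,3/4,4/5,\dots$. In particular, for every length $n$, sub-packetization $2\log_q n+O_\eps(1)$ suffices for total repair bandwidth within a factor $1+\eps$ of the cut-set bound. The coefficient $2$ is best possible as $\eps\to0$. In the earlier constructions known to us, this coefficient is exponential in $1/\eps$.

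For every $r$, we obtain the factor $1+\eps$ with sub-packetization $O(r^2/\eps)\log_q n+O_{r,\eps}(1)$. For large fixed $r$ and every $x\in[0,1]$, suitable Reed--Solomon codes attain the fraction $x$ up to an additive error $O_q(1/\sqrt{\log r})$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An $(n,k,\ell)$ MDS array code over $\F_q$ stores $\ell$ symbols at each of $n$ nodes and survives the loss of any $r=n-k$ of them. When a single node is lost, the other nodes act as helpers, and the number of symbols they send is the \emph{repair bandwidth}. By the \emph{cut-set bound}~\cite{DGW10}, it is at least $(n-1)\ell/r$. Meeting this bound exactly requires the \emph{sub-packetization} $\ell$ to be exponential in $k/r$~\cite{AG19}, whereas the MDS property alone requires only $\ell\approx\log_q n$. Open Problem~9 of~\cite{RBS22} asks what happens in between: how do bandwidth, sub-packetization and field size trade off?

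Liu and Wu~\cite{LW26} studied this question by fixing $q,r,\ell$ and letting $n$ grow. They described linear repair through intersections of subspaces and found a counting obstruction that depends on the field size. For $r=2$ they attained their bound with Desarguesian spreads, at lengths from about $2q^{\ell-1}$ to $q^\ell+1$. Wu~\cite{Wu26a} sharpened the bound for $r\ge3$ and asked what governs shorter lengths. This is the range in which the large savings can occur. At the lengths where the bounds of~\cite{LW26,Wu26a} are attained, a helper saves at most one of its $\ell$ symbols.

In this paper we consider all scales $n\approx q^{x\ell}$ with $0\le x\le1$. On these scales the counting argument says that the average helper sends at least a fraction $x-o(1)$ of its block, and the cut-set bound gives the fraction $1/r$. Both bounds concern one failed node. One might expect a further cost from having to repair \emph{every} node of the same code. There is such a cost for $\ell=2$: two-parity codes then need the fraction $5/8-o(1)$, however large the field~\cite{ZLH25}. Known constructions suggest a cost in general, since they come within a factor $1+\eps$ of the cut-set bound only when $x$ is exponentially small in $1/\eps$.

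We show that for two parities the cost disappears asymptotically in the whole range $x\le1/2$, and at infinitely many points beyond it. Thus nodes only twice as large as those of a Reed--Solomon code already permit almost optimal repair. For large redundancy the cost is small at every $x$.

The two-parity construction starts from an ingredient of~\cite{LW26}, where graphs of the Frobenius map serve as repair subspaces and are kept apart by multiplicative cosets. We use such graphs as the \emph{node} subspaces, with a different field automorphism on each coset. The cosets preserve the MDS property. The automorphisms allow a repair subspace to miss the nodes of one coset and to meet all the other nodes.

\subsection{Main Results}

Write $\beta_{\avg}(\cC)$ and $\beta_{\max}(\cC)$ for the average and worst-case bandwidth of linear exact repair, counted in symbols of $\F_q$. Every $(n,n-r,\ell)$ MDS array code with $r\ge2$ satisfies the known bound
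\begin{equation}\label{eq:lower}
  \beta_{\max}(\cC)\ \ge\ \beta_{\avg}(\cC)\ \ge\ (n-1)\max\Bigl\{\frac{\ell}{r},\ \log_q\frac{n-1}{r}\Bigr\};
\end{equation}
see Lemma~\ref{lem:lower}. Fix $q$, $r$ and $x\in[0,1]$, and define
\[
  \rho_{q,r}(x):=\inf\ \liminf_{\nu\to\infty}\frac{\beta_{\max}(\cC_\nu)}{(n_\nu-1)\ell_\nu}.
\]
The infimum is over all sequences of $(n_\nu,n_\nu-r,\ell_\nu)$ MDS array codes $\cC_\nu$ over $\F_q$ with $n_\nu,\ell_\nu\to\infty$ and $(\log_q n_\nu)/\ell_\nu\to x$. A sequence is free to use only convenient values of $\ell$. By~\eqref{eq:lower},
\[
  \rho_{q,r}(x)\ge\max\{1/r,\ x\}.
\]

\begin{theorem}[Asymptotic trade-off]\label{thm:tradeoff}
For every prime power $q$, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item For two parities,
\[
  \rho_{q,2}(x)=\max\{1/2,\ x\}
  \qquad\text{for all }x\in\bigl[0,\tfrac12\bigr]\cup\bigl\{\tfrac23,\tfrac34,\tfrac45,\dots\bigr\}.
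\]
For every other $x$, one has $x\le\rho_{q,2}(x)\le x+(1-x)^2$.
\item For all $r\ge2$ and $x\in[0,1]$, one has $1/r\le\rho_{q,r}(x)\le 1/r+2rx$.
\item As $r\to\infty$, one has $\rho_{q,r}(x)=x+O_q(1/\sqrt{\log r})$, uniformly in $x\in[0,1]$.
\end{enumerate}
\end{theorem}

Each part comes from a construction with finite parameters. The first is the main one.

\begin{theorem}\label{thm:two}
For every $\eps\in(0,1/2]$ there is an even integer $P=P(\eps)$ with the following property. Let $q$ be a prime power, let $\ell$ be a multiple of $P$, and let $e<\ell$ be a divisor of $\ell$. Then for every $n$ with
\[
  3\le n\le(1-\eps)\bigl(q^{\ell-e}-q^{\ell-2e}\bigr)
\]
there is an $(n,n-2,\ell)$ MDS array code $\cC$ over $\F_q$ such that
\[
  \beta_{\max}(\cC)\le(n-1)\bigl(\ell-(1-\eps)e\bigr).
\]
\end{theorem}

At the largest of these lengths, \eqref{eq:lower} allows an average saving of at most $e+O(1)$ symbols per helper, and the theorem saves $(1-\eps)e$. The choice $e=\ell/2$ gives the node size needed to approach the cut-set bound.

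\begin{corollary}\label{cor:size}
Let $q$ be a prime power, $\eps\in(0,1/2]$ and $n\ge3$. There is an $(n,n-2,\ell)$ MDS array code over $\F_q$ with
\[
  \beta_{\max}(\cC)\le(1+\eps)\frac{(n-1)\ell}{2}
  \qquad\text{and}\qquad
  \ell\le2\log_q n+O_\eps(1).
\]
Every $(n,n-2,\ell)$ MDS array code over $\F_q$ with this bandwidth has $\ell\ge\frac{2}{1+\eps}\log_q\frac{n-1}{2}$.
\end{corollary}

The next result covers every redundancy and has no divisibility condition.

\begin{theorem}\label{thm:all}
For every $r\ge2$ and $\eps>0$ there is a constant $B=B(r,\eps)$ such that, for every prime power $q$ and all $n,\ell$ with $r<n\le q^\ell$, some $(n,n-r,\ell)$ MDS array code $\cC$ over $\F_q$ satisfies
\[
  \beta_{\max}(\cC)\le(n-1)\Bigl(\frac{\ell}{r}+\eps\ell+2r(\log_q n+B)\Bigr).
\]
\end{theorem}

Applying it with $\eps/(2r)$ in place of $\eps$ gives bandwidth within a factor $1+\eps$ of the cut-set bound once $\ell\ge(4r^2/\eps)\log_q n+O_{r,\eps}(1)$.

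When $r$ is large, Reed--Solomon codes nearly attain the second term of~\eqref{eq:lower} at every length. Here $r$ may be constant or may grow with $n$.

\begin{theorem}\label{thm:rs}
Let $q$ and $m>1$ be powers of a prime $p$. Assume that $r\ge p^{m^2}$, that $m\mid\ell$, and that $q^\ell\ge p^{m^3}$. Then for every $n$ with $r<n\le q^\ell$ there is a Reed--Solomon code $\cC$ over $\F_{q^\ell}$ of length $n$ and redundancy $r$ which, as an array code over $\F_q$, satisfies
\[
  \beta_{\max}(\cC)\le(n-1)\Bigl(\log_q\frac nr+\frac{3\ell}{m}\Bigr).
\]
\end{theorem}

All of these results concern total bandwidth. A small fraction of the helpers may send their whole blocks, and we claim nothing about repair I/O. The constants $P$ and $B$ that we obtain are superexponential in $1/\eps$.

Section~\ref{sec:two} proves Theorem~\ref{thm:two} and Corollary~\ref{cor:size}. Section~\ref{sec:general} proves Theorems~\ref{thm:all} and~\ref{thm:rs}. Theorem~\ref{thm:tradeoff} is deduced in Section~\ref{sec:tradeoff}.

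\subsection{Prior and Related Work}

The logarithmic term in~\eqref{eq:lower} goes back to Guruswami and Wootters~\cite{GW16}, who proved it for scalar codes; see also~\cite{DM17}. For array codes it follows from Wu's incidence inequality~\cite{Wu26a}, which refines the count of~\cite{LW26}, and it is stated by Zhang, Li and Hu~\cite[Corollary~10]{ZLH26}. The latter paper also gives Hamming, Griesmer and linear-programming bounds for a single repair instance. Theorem~\ref{thm:tradeoff} shows that, at the values of $x$ where part~(1) is an equality, no bound can improve the leading term of~\eqref{eq:lower} for all $\ell$, even by using all nodes together. The case $(r,\ell)=(2,2)$ was analyzed in~\cite{ZLH25}, and its worst-case optimum was determined for all $q$ and $n$ in~\cite{Wu26b}.

Codes of small sub-packetization and nearly optimal bandwidth were constructed in~\cite{GR17,RTGE18,LLT21}, and Reed--Solomon codes of this kind in~\cite{LWJ19,GJ19}. For fixed $r$ and $\eps$ and large $n$, they reach the factor $1+\eps$ with $2^{\Omega(1/\eps)}$ symbols per node over a field of size $\Omega_\eps(n)$. Over a fixed field this amounts to
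\[
  \ell\ge2^{\Omega(1/\eps)}\log_q n.
\]
We borrow from these works the division of the nodes into groups, where the members of the failed node's group send everything. Subfields of pairwise coprime degrees were used for repair by Tamo, Ye and Barg~\cite{TYB17}, and later in~\cite{LWJ19,GJ19}. There the subfields supply evaluation points, so the length is limited by the size of small subfields. Here they only index automorphisms. Theorem~\ref{thm:all} places the same automorphisms in the piggybacking framework of Rashmi, Shah and Ramchandran~\cite{RSR17}.

Theorem~\ref{thm:rs} uses the trace repair method of~\cite{GW16}. The schemes of~\cite{GW16,DM17} match the logarithmic bound at full length when $r$ is a power of $q$. For evaluation points in a subfield or subspace, those of~\cite{LWJ19,BBD22} save a fraction of about $\log r/\log n$, which tends to zero for fixed $r$. The two-coset schemes of~\cite{GW16,LWJ19} send a fraction $(1+x)/2$ when $1/x$ is an integer at most $r$.

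\section{Linear Exact Repair and Two Basic Tools}\label{sec:prelim}

\subsection{MDS Array Codes and the Lower Bound}

We use the model of~\cite{LW26} and write $[n]:=\{1,\dots,n\}$. Let $n>r\ge2$. Matrices $H_1,\dots,H_n\in\F_q^{r\ell\times\ell}$ define the code
\[
  \cC=\Bigl\{(C_1,\dots,C_n)\in(\F_q^\ell)^n:\ \sum_{u}H_uC_u=0\Bigr\}.
\]
It is an \emph{$(n,n-r,\ell)$ MDS array code} if any $r$ of the blocks $H_u$ form an invertible matrix. A \emph{repair matrix} for node $v$ is a matrix $M\in\F_q^{\ell\times r\ell}$ with $MH_v$ invertible. Helper $u$ then sends $\rank(MH_u)$ symbols, which determine $MH_uC_u$. Let $\beta_v(\cC)$ be the minimum of $\sum_{u\ne v}\rank(MH_u)$ over all repair matrices for $v$. The mean and the maximum of $\beta_v(\cC)$ over $v$ are $\beta_{\avg}(\cC)$ and $\beta_{\max}(\cC)$.

One may allow $M$ to have more than $\ell$ rows, provided that $\rank(MH_v)=\ell$. Indeed, deleting surplus rows increases no rank.

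In the subspace formulation of~\cite{LW26}, node $u$ is represented by the column space $\cH_u\le\F_q^{r\ell}$ of $H_u$. A family of $\ell$-dimensional subspaces comes from an MDS array code exactly when any $r$ of them span $\F_q^{r\ell}$. The kernels of the repair matrices for $v$ are the subspaces $W$ of dimension $(r-1)\ell$ with $W\cap\cH_v=\{0\}$. For $W=\ker M$,
\begin{equation}\label{eq:rank}
  \rank(MH_u)=\ell-\dim(W\cap\cH_u).
\end{equation}
Dimensions are over $\F_q$ unless another field is indicated.

We include the short proof of the known lower bound.

\begin{lemma}[\cite{DGW10,GW16,Wu26a,ZLH26}]\label{lem:lower}
Inequality~\eqref{eq:lower} holds.
\end{lemma}

\begin{proof}
Let $M$ repair node $v$, and put $b_u:=\rank(MH_u)$. For every set $J$ of $r$ helpers, the matrix $[MH_u]_{u\in J}$ has rank $\ell$. Hence $\sum_{u\in J}b_u\ge\ell$, and averaging over $J$ gives $\sum_{u\ne v}b_u\ge(n-1)\ell/r$.

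For the same reason, a nonzero row vector lies in the left kernel of $MH_u$ for at most $r-1$ helpers $u$. Thus
\[
  \sum_{u\ne v}\bigl(q^{\ell-b_u}-1\bigr)\le(r-1)(q^\ell-1).
\]
Since $n\le q^\ell+r-1$ by~\cite[Lemma~3.3]{LW26}, we obtain
\[
  \sum_{u\ne v}q^{-b_u}\le r-1+(n-r)q^{-\ell}\le r.
\]
By convexity, the mean of the $b_u$ over the helpers is at least $\log_q((n-1)/r)$.
\end{proof}

\subsection{Groups of Nodes and Independent Automorphisms}

All three constructions use the following count.

\begin{lemma}\label{lem:groups}
Let the nodes be divided into $t$ groups, each of size at most $\lceil n/t\rceil$, and let $b\le\ell$. Suppose that every node has a repair matrix under which each helper outside its group sends at most $b$ symbols. Then
\[
  \beta_{\max}(\cC)\le(n-1)\Bigl(b+\frac{\ell-b}{t}\Bigr).
\]
\end{lemma}

\begin{proof}
At most $\lceil n/t\rceil-1\le(n-1)/t$ helpers lie in the group of the failed node, and each sends at most $\ell$ symbols.
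\end{proof}

In the first two constructions, each group is assigned its own field automorphism.

\begin{lemma}\label{lem:auto}
Let $(p_j)_j$ be distinct prime divisors of an integer $d$, and let $d_j$ be the largest power of $p_j$ dividing $d$. Choose $\xi_j$ with $\F_q(\xi_j)=\F_{q^{d_j}}$, and define an automorphism of $\F_{q^d}$ by
\[
  \sigma_j(z):=z^{q^{d/d_j}}.
\]
Then $\sigma_j(\xi_i)=\xi_i$ for $i\ne j$, and the orbit of $\xi_j$ under $\sigma_j$ has size $d_j$.
\end{lemma}

\begin{proof}
For $i\ne j$ we have $d_i\mid d/d_j$, so $\sigma_j$ fixes $\F_{q^{d_i}}$ pointwise. Since $\gcd(d/d_j,d_j)=1$, the restriction of $\sigma_j$ to $\F_{q^{d_j}}$ generates the Galois group of that field over $\F_q$.
\end{proof}

\section{The Two-Parity Case}\label{sec:two}

\subsection{Node Subspaces from an Andr\'e Spread}

We first specify $P$. Fix two primes larger than $1/\eps$; both are odd. Choose $P$ so that each of these two primes $t$ satisfies
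\begin{equation}\label{eq:P}
  2(t-1)\mid P,\qquad 4t\,2^{-P/6}\le\eps,\qquad
  P\text{ has at least $t+1$ prime divisors larger than $t$.}
\end{equation}
Any sufficiently large factorial will do.

Let $q,\ell,e$ be as in Theorem~\ref{thm:two}, and let $t$ be one of the two primes that does not divide $q$. Put
\[
  L:=\F_{q^\ell},\qquad K:=\F_{q^e}.
\]
Choose a prime $p_0$ dividing $\ell/e$. Then choose distinct prime divisors $p_1,\dots,p_t$ of $\ell$ that are larger than $t$ and different from $p_0$. Lemma~\ref{lem:auto} with $d=\ell$ provides $d_j$, $\xi_j$ and $\sigma_j$ for $0\le j\le t$.

By Fermat's little theorem, $t\mid q^\ell-1$. Let $D_1,\dots,D_t$ be the cosets of the subgroup of $t$-th powers in $L^\times$. For $j\in[t]$ and $w\in D_j$, define
\[
  \cH_w:=\{(z,\,w\,\sigma_j(z)):z\in L\}\le L^2.
\]
This is an $\F_q$-subspace of dimension $\ell$. Together with the two coordinate axes, these subspaces form a spread of the type introduced by Andr\'e~\cite{And54}. We check the property that we need.

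\begin{lemma}\label{lem:andre}
For distinct $w,w'\in L^\times$, one has $\cH_w\oplus\cH_{w'}=L^2$.
\end{lemma}

\begin{proof}
Let $j\in[t]$. Since $t-1$ divides $\ell$ and $p_j>t$, it also divides $\ell/d_j$. Hence $t\mid q^{\ell/d_j}-1$, and $\sigma_j(z)/z$ is a $t$-th power for every $z\ne0$.

Suppose that $w\in D_i$, $w'\in D_j$ and $w\sigma_i(z)=w'\sigma_j(z)$ with $z\ne0$. Then $w/w'$ is a $t$-th power. So $i=j$, and therefore $w=w'$. Thus distinct subspaces meet trivially, and their dimensions add up to $2\ell$.
\end{proof}

\subsection{The Repair Subspaces}

Let $U:=\ker\Tr_{L/K}$, a $K$-hyperplane of $L$. For $i\in[t]$, set
\[
  y_i:=\xi_0+\xi_i,\qquad W_i:=y_iK\times y_iU\le L^2.
\]

\begin{lemma}\label{lem:y}
For $i\in[t]$, the element $y_i$ is nonzero and is fixed by $\sigma_j$ for all $j\in[t]\setminus\{i\}$. Moreover,
\[
  \eta_i:=\sigma_i(y_i)/y_i\notin K.
\]
\end{lemma}

\begin{proof}
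The field $K(\xi_i)$ has degree $\operatorname{lcm}(e,d_i)$ over $\F_q$. This degree is not divisible by $d_0$, because $p_0\mid\ell/e$ and $p_0\ne p_i$. Hence $\xi_0\notin K(\xi_i)$, and in particular $y_i\ne0$. For $j\in[t]\setminus\{i\}$, Lemma~\ref{lem:auto} shows that $\sigma_j$ fixes both $\xi_0$ and $\xi_i$.

Suppose that $\eta_i\in K$. Since $\sigma_i$ fixes $\xi_0$, we get
\[
  (1-\eta_i)\xi_0=\eta_i\xi_i-\sigma_i(\xi_i)\in K(\xi_i).
\]
This forces $\eta_i=1$, and then $\sigma_i(\xi_i)=\xi_i$, contrary to Lemma~\ref{lem:auto}.
\end{proof}

It follows that $\dim W_i=e+(\ell-e)=\ell$. Since the trace form is nondegenerate and $\eta_i\notin K$, the hyperplanes $U$ and $\eta_i^{-1}U$ are distinct. Their intersection $U_i$ therefore has $q^{\ell-2e}$ elements. The nodes of group $i$ will be indexed by elements of
\[
  \Omega_i:=D_i\cap(U\setminus U_i).
\]

\begin{lemma}\label{lem:hit}
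For $i,j\in[t]$ and $w\in\Omega_j$,
\[
  \dim(W_i\cap\cH_w)=
  \begin{cases}
    e,& j\ne i,\\
    0,& j=i.
  \end{cases}
\]
\end{lemma}

\begin{proof}
A nonzero vector of $\cH_w$ whose first coordinate lies in $y_iK$ has the form
\[
  \bigl(y_i\kappa,\ w\,\sigma_j(y_i)\,\sigma_j(\kappa)\bigr),\qquad\kappa\in K^\times.
\]
Now $\sigma_j(\kappa)\in K^\times$, and $U$ is a $K$-subspace. So this vector lies in $W_i$ if and only if
\[
  w\,\sigma_j(y_i)/y_i\in U.
\]
The condition does not involve $\kappa$. The intersection thus has dimension $e$ if it holds, and dimension $0$ otherwise. For $j\ne i$ it reads $w\in U$, which is true. For $j=i$ it reads $w\eta_i\in U$, which is false because $w\in U\setminus U_i$.
\end{proof}

\subsection{The Length of the Code}

It remains to show that every group has enough candidates.

\begin{lemma}\label{lem:size}
For every $i\in[t]$, one has $|\Omega_i|\ge(1-\eps)(q^{\ell-e}-q^{\ell-2e})/t$.
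\end{lemma}

\begin{proof}
Put $N:=q^{\ell-e}-q^{\ell-2e}=|U\setminus U_i|$.

Suppose first that $e=\ell/2$. Then $U_i=\{0\}$, and $U\setminus U_i$ is a coset of $K^\times$ in $L^\times$. By~\eqref{eq:P} we have $(t-1)\mid e$, so $t\mid q^e-1$. As $t$ is odd, it does not divide the index $q^e+1$ of $K^\times$ in $L^\times$. Hence $K^\times$ maps onto the quotient of $L^\times$ by its $t$-th powers, and $|\Omega_i|=N/t$.

Otherwise $e\le\ell/3$, and $N\ge\frac12q^{2\ell/3}$. Applying Lemma~\ref{lem:gauss} to $U$ and to $U_i$ gives
\[
  |\Omega_i|\ge\frac Nt-2q^{\ell/2}\ge\frac Nt\bigl(1-4t\,q^{-\ell/6}\bigr)\ge(1-\eps)\frac Nt,
\]
where the last step uses~\eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:size}, each of the disjoint sets $\Omega_1,\dots,\Omega_t$ has at least $\lceil n/t\rceil$ elements. Select $n$ elements $w$ in total, at most $\lceil n/t\rceil$ from each set. By Lemma~\ref{lem:andre}, the subspaces $\cH_w$ define an $(n,n-2,\ell)$ MDS array code $\cC$.

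By Lemma~\ref{lem:hit}, $W_i$ is the kernel of a repair matrix for every node selected from $\Omega_i$. By~\eqref{eq:rank}, each node of another group then sends $\ell-e$ symbols. Lemma~\ref{lem:groups} yields
\[
  \beta_{\max}(\cC)\le(n-1)\Bigl(\ell-e+\frac et\Bigr)\le(n-1)\bigl(\ell-(1-\eps)e\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $\ell$ be the least multiple of $P$ with $q^{\ell/2}\ge4n$. Then $\ell\le2\log_q n+4+P$ and $n\le(1-\eps)(q^{\ell/2}-1)$. Apply Theorem~\ref{thm:two} with $e=\ell/2$. The lower bound on $\ell$ follows from the second term in~\eqref{eq:lower}.
\end{proof}

\begin{remark}
For $e=\ell/2$, each node stores two symbols of $K$, and most helpers send one. If the code and its repair matrices were $K$-linear, the bandwidth would be at least $5(n-2)/4$ symbols of $K$ by~\cite{ZLH25}. Ours is at most $(1+\eps)(n-1)$. The gain comes from using subspaces $\cH_w$ that are linear only over a subfield of $K$.
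\end{remark}

\begin{remark}
The case $e=1$ bears on the question in~\cite{LW26} about shorter lengths. Their bound limits the total saving $\ell(n-1)-\beta_{\max}$ to $T=(q^\ell-1)/(q-1)$, and for $\ell\ge3$ their codes achieve it when $n\ge2T$. If $P\mid\ell$, then Theorem~\ref{thm:two} saves $(1-\eps)^2(1-O(1/q))\,T$ symbols at a length below $T$.
\end{remark}

\section{Arbitrary Redundancy}\label{sec:general}

\subsection{Approaching the Cut-Set Bound}

Lemma~\ref{lem:andre} controls only pairs of nodes. For general $r$ we obtain the MDS property from a triangular parity-check matrix, and we put the automorphisms below the diagonal.

\begin{proposition}\label{prop:layers}
Let $r\ge2$ and $m,t\ge1$. Let $b$ be divisible by $t$ distinct primes that are at least $r$, and let $r<n\le q^b$. For every division of $[n]$ into $t$ groups, there is an $(n,n-r,rmb)$ MDS array code over $\F_q$ in which every node can be repaired with at most $(m+r-1)b$ symbols from each helper outside its group.
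\end{proposition}

\begin{proof}
Let $K:=\F_{q^b}$, and take $\sigma_j,\xi_j$ for $j\in[t]$ from Lemma~\ref{lem:auto}, with $d=b$ and the given primes. Let $\sigma_j$ act on $K[X]$ through the coefficients. Choose distinct $a_1,\dots,a_n\in K$, and write $j(u)$ for the group of node $u$.

Node $u$ stores $m$ polynomials $f_{u,1},\dots,f_{u,m}\in K[X]$ of degree less than $r$. Put $f_{u,0}:=0$. For each $h\in[m]$, impose the polynomial identities
\begin{align}
  \sum_{u=1}^n f_{u,h}&=0,\label{eq:check0}\\
  \sum_{u=1}^n\Bigl(a_u^s f_{u,h}+\sigma_{j(u)}^s(f_{u,h-1})\Bigr)&=0\qquad(1\le s<r).\label{eq:checks}
\end{align}
In total these are $r\cdot rmb$ linear equations over $\F_q$.

Consider a solution supported on $r$ nodes. If $f_{u,h-1}=0$ for all $u$, then the equations with index $h$ form a Vandermonde system, so $f_{u,h}=0$ for all $u$. By induction the solution is zero. Hence the code is MDS.

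Now let node $v$ of group $i$ fail. The helpers in group $i$ send their whole blocks. Every other helper $u$ sends the polynomial $f_{u,m}$ and the values $f_{u,h}(\xi_i)$ for $1\le h<m$. These are $m+r-1$ symbols of $K$. Equation~\eqref{eq:check0} with $h=m$ gives $f_{v,m}$.

Evaluate all the identities at $X=\xi_i$. For every $f\in K[X]$,
\[
  (\sigma_j^sf)(\xi_i)=\sigma_j^s\bigl(f(\sigma_j^{-s}\xi_i)\bigr).
\]
For $j\ne i$ the right-hand side is $\sigma_j^s(f(\xi_i))$. So the contribution of each helper is an $\F_q$-linear function of what it has sent. From~\eqref{eq:check0} we learn $f_{v,h}(\xi_i)$ for all $h$. From~\eqref{eq:checks} we then learn $f_{v,h-1}(\sigma_i^{-s}\xi_i)$ for $1\le s<r$.

Thus each of $f_{v,1},\dots,f_{v,m-1}$ is known at the points $\sigma_i^{-s}\xi_i$ with $0\le s<r$. These $r$ points are distinct by Lemma~\ref{lem:auto}, so interpolation recovers the block. The equations used are $\F_q$-linear combinations of parity checks, and they therefore give a repair matrix with the stated ranks.
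\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $t:=\lceil1/\eps\rceil$, and let $B$ be a product of $t$ distinct primes that are at least $r$. Let $b$ be the least multiple of $B$ with $q^b\ge n$, so that $b\le\log_q n+B$. If $\ell<(r+1)b$, the claimed bound exceeds $(n-1)\ell$, and any Reed--Solomon code over $\F_{q^\ell}$ satisfies it.

Otherwise write $\ell=rmb+\ell'$ with $m\ge1$ and $b\le\ell'<(r+1)b$. Divide the nodes into $t$ groups as evenly as possible. Take the direct sum of the code of Proposition~\ref{prop:layers} and a Reed--Solomon code over $\F_{q^{\ell'}}$ of the same length and redundancy. Repair the second summand by downloading all of it. A helper outside the failed node's group sends at most
\[
  (m+r-1)b+\ell'\le\frac{\ell}{r}+2rb
\]
symbols. Lemma~\ref{lem:groups} adds at most $\ell/t\le\eps\ell$ per helper.
\end{proof}

\subsection{Approaching the Counting Bound}

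Assume the hypotheses of Theorem~\ref{thm:rs}, and put
\[
  e:=\ell/m,\qquad Q:=q^e\ge p^{m^2},\qquad K:=\F_Q,\qquad L:=\F_{Q^m}.
\]
Define the $K$-linear map $\Delta:L\to L$ by $\Delta(z):=z^Q-z$. Since $m$ is a power of $p$, we have $(X-1)^m=X^m-1$ and $(X-1)^{m-1}=1+X+\dots+X^{m-1}$ in $\F_p[X]$. Therefore
\[
  \Delta^m=0,\qquad\Delta^{m-1}=\Tr_{L/K}\ne0.
\]
So $\Delta$ is a single nilpotent Jordan block, and $\ker\Delta^a$ has $K$-dimension $a$ for $0\le a\le m$.

We use the space of additive polynomials
\[
  \cP:=\Bigl\{\sum_{h=0}^{m^2-1}\kappa_hX^{p^h}:\ \kappa_h\in K\Bigr\}.
\]
Each $g\in\cP$ commutes with $\Delta$, so it maps every $\ker\Delta^a$ into itself. This will keep the helpers' messages small. The next lemma will recover the failed node.

\begin{lemma}\label{lem:interpolation}
Let $z_1,\dots,z_m\in L$ have traces to $K$ that are linearly independent over $\F_p$. Then
\[
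  \cP\to L^m,\qquad g\mapsto(g(z_1),\dots,g(z_m)),
\]
is an isomorphism of $K$-vector spaces.
\end{lemma}

\begin{proof}
We claim that the $m^2$ elements $\Delta^hz_j$, with $0\le h<m$ and $j\in[m]$, are independent over $\F_p$. Given a nontrivial relation $\sum c_{h,j}\Delta^hz_j=0$, let $h_0$ be the least $h$ that occurs. Applying $\Delta^{m-1-h_0}$ gives $\sum_jc_{h_0,j}\Tr_{L/K}(z_j)=0$, a contradiction.

If $g\in\cP$ vanishes at every $z_j$, then it vanishes on the $\F_p$-span of these $m^2$ elements. It has degree at most $p^{m^2-1}$ and at least $p^{m^2}$ roots, so $g=0$. Both spaces have $K$-dimension $m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Suppose first that $n>Q^{m-2}$. Dau and Milenkovic~\cite{DM17} showed that a Reed--Solomon code over $\F_{q^\ell}$ with redundancy $r\ge q^c$ has repair bandwidth at most $(n-1)(\ell-c)$. For $c=\lfloor\log_q r\rfloor$ we have
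\[
  \ell-c<\log_q n+2e-\log_q r+1\le\log_q\frac nr+3e,
\]
as required.

Now assume that $n\le Q^{m-2}$. Set
\[
  a:=\Bigl\lceil\log_Q\frac nr\Bigr\rceil+1\le m-1,\qquad U:=\ker\Delta^a\subseteq\ker\Tr_{L/K}.
\]
Choose $\theta_1,\dots,\theta_m\in L$ whose traces to $K$ are independent over $\F_p$. This is possible because $Q\ge p^m$. The cosets $\theta_j+U$ are pairwise disjoint, since their traces differ. They lie in an $\F_p$-subspace $Y\le L$ with $|Y|\le p^mQ^a$.

Let $s\ge0$ be the least integer with $p^sQ^a\ge n$. We claim that
\begin{equation}\label{eq:s}
  p^s|Y|\le|L|\qquad\text{and}\qquad p^{m^2-1+s}<r.
\end{equation}
Both are clear if $s=0$. If $s\ge1$, then $p^{s-1}Q^a<n$, so $p^s|Y|<p^{m+1}n\le Q^{m-1}$. Also $Q^a\ge Qn/r$, so $p^{s-1}<r/Q\le r/p^{m^2}$. This proves~\eqref{eq:s}.

Enlarge $Y$ to an $\F_p$-subspace of codimension $s$. Lemma~\ref{lem:image} gives a polynomial $\phi\in L[X]$ of degree $p^s$ that takes each value in $Y$ exactly $p^s$ times on $L$. The sets
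\[
  \Omega_j:=\{\alpha\in L:\phi(\alpha)\in\theta_j+U\}\qquad(j\in[m])
\]
are disjoint, and each has $p^sQ^a\ge n$ elements. Select distinct $\alpha_1,\dots,\alpha_n$ from their union, at most $\lceil n/m\rceil$ from each set. Let
\[
  \cC:=\Bigl\{(C_u)_u\in L^n:\ \sum_uf(\alpha_u)C_u=0\ \text{ for all }f\in L[X]\text{ with }\deg f<r\Bigr\}.
\]
This is a Reed--Solomon code up to a scaling of its coordinates, and scaling does not affect bandwidth.

To repair a node whose point lies in $\Omega_i$, put
\[
  \cP_i:=\{g\in\cP:\ g(\theta_j)=0\text{ for all }j\ne i\}.
\]
By Lemma~\ref{lem:interpolation}, $\cP_i$ has dimension $m$ over $K$, hence $\ell$ over $\F_q$. By~\eqref{eq:s}, $\deg(g\circ\phi)<r$ for all $g\in\cP$. Letting $g$ run over an $\F_q$-basis of $\cP_i$, we obtain $\ell$ parity checks
\[
  \sum_u\Tr_{L/\F_q}\bigl(g(\phi(\alpha_u))\,C_u\bigr)=0.
\]
Their rank at node $u$ is the $\F_q$-dimension of $\{g(z):g\in\cP_i\}$, where $z=\phi(\alpha_u)$.

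If $z\in\theta_i+U$, then $z$ has the same trace as $\theta_i$. Lemma~\ref{lem:interpolation}, applied with $z$ in place of $\theta_i$, shows that the rank is $\ell$. So these checks repair the failed node. If $z\in\theta_j+U$ with $j\ne i$, then $g(z)=g(z-\theta_j)\in U$ for all $g\in\cP_i$, and the rank is at most $ae$. Lemma~\ref{lem:groups} with $t=m$ now gives
\[
  \frac{\beta_{\max}(\cC)}{n-1}\le ae+\frac{\ell}{m}=(a+1)e\le\log_q\frac nr+3e.\qedhere
\]
\end{proof}

\section{The Asymptotic Trade-Off}\label{sec:tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
All lower bounds follow from~\eqref{eq:lower}. For the upper bounds we take
\[
  n=n(\ell):=\max\bigl\{\ell,\ \lfloor q^{x\ell}/4\rfloor\bigr\}.
\]
Then $n\le q^\ell$, and as $\ell\to\infty$ we have $n\to\infty$ and $(\log_q n)/\ell\to x$.

For (1), the case $x=1$ is trivial. Otherwise let $m\ge2$ be any integer with $x\le1-1/m$. Fix $\eps\in(0,1/2]$, let $\ell$ run through the multiples of $mP(\eps)$, and put $e=\ell/m$. For large $\ell$,
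\[
  n\le\tfrac14q^{\ell-e}\le(1-\eps)\bigl(q^{\ell-e}-q^{\ell-2e}\bigr).
\]
Theorem~\ref{thm:two} gives $\rho_{q,2}(x)\le1-(1-\eps)/m$. Letting $\eps\to0$, we obtain $\rho_{q,2}(x)\le1-1/m$. This matches the lower bound when $m=2$ and when $x=1-1/m$. For the remaining $x\in(1/2,1)$, take $m=\lceil1/(1-x)\rceil$. Then
\[
  \frac1m>\frac{1-x}{2-x}\ge(1-x)-(1-x)^2,
\]
which gives the stated upper bound.

For (2), divide the bound of Theorem~\ref{thm:all} by $(n-1)\ell$. Let $\ell\to\infty$, and then let $\eps\to0$.

For (3), let $p$ be the characteristic of $\F_q$ and assume that $r\ge p^{p^2}$. Let $m$ be the largest power of $p$ with $p^{m^2}\le r$, so that $m>\sqrt{\log_p r}/p$. Applying Theorem~\ref{thm:rs} along the large multiples $\ell$ of $m$ gives
\[
  \rho_{q,r}(x)\le x+\frac3m\le x+\frac{3p}{\sqrt{\log_p r}}.\qedhere
\]
\end{proof}

\begin{remark}
We do not know whether $\rho_{q,r}(x)=\max\{1/r,x\}$ for all $r$ and $x$. For $r=2$, the values strictly between consecutive points $1-1/m$ with $m\ge2$ remain open, because Lemma~\ref{lem:hit} uses a subfield of degree $e$. For fixed $r\ge3$, the exact value remains open for all $0<x<1$. A natural first case is $x=1/r$. It asks whether sub-packetization $(r+o(1))\log_q n$ suffices to approach the cut-set bound.
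\end{remark}

\appendix
\section{Two Facts on Finite Fields}

Both facts are standard, and we prove them in the form used above.

\begin{lemma}\label{lem:gauss}
Let $L$ be a finite field, let $t$ divide $|L|-1$, and let $D$ be a coset of the $t$-th powers in $L^\times$. Every additive subgroup $Z\le L$ satisfies
\[
  \Bigl|\,|Z\cap D|-\frac{|Z|-1}{t}\Bigr|\le|L|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a nontrivial multiplicative character. For every additive character $\chi$, the Gauss sum $\sum_{z\ne0}\psi(z)\chi(z)$ has absolute value at most $|L|^{1/2}$~\cite[Theorem~5.11]{LN97}. The indicator function of $Z$ is the average of the additive characters that are trivial on $Z$. Hence $|\sum_{z\in Z\setminus\{0\}}\psi(z)|\le|L|^{1/2}$. For $\delta\in D$, we have
\[
  |Z\cap D|=\frac1t\sum_{\psi^t=1}\overline{\psi(\delta)}\sum_{z\in Z\setminus\{0\}}\psi(z).
\]
The trivial character contributes $(|Z|-1)/t$, and the other $t-1$ characters contribute at most $|L|^{1/2}$ in absolute value.
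\end{proof}

\begin{lemma}\label{lem:image}
Let $L$ be a finite field of characteristic $p$, and let $Y\le L$ be an $\F_p$-subspace of codimension $s$. There is a polynomial $\phi\in L[X]$ of degree $p^s$ that takes each value in $Y$ exactly $p^s$ times on $L$.
\end{lemma}

\begin{proof}
The polynomial $\Lambda(X):=\prod_{y\in Y}(X-y)$ is additive, and its image $\Lambda(L)$ is a subspace of size $p^s$. So $\phi(X):=\prod_{z\in\Lambda(L)}(X-z)$ is additive of degree $p^s$. The polynomial $\phi\circ\Lambda$ is monic of degree $|L|$ and vanishes on $L$. It therefore equals $E(X):=X^{|L|}-X$.

Since $\phi$ is additive with coefficients in $L$, it commutes with $E$. Thus $\phi\circ\Lambda\circ\phi=\phi\circ E$. Additive polynomials have no zero divisors under composition, so $\Lambda\circ\phi=E$. Hence $\phi(L)\subseteq Y$. The kernel of $\phi$ on $L$ has $p^s$ elements, so $\phi(L)=Y$ and all fibers have size $p^s$.
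\end{proof}

\phantomsection
\addcontentsline{toc}{section}{\refname}
\end{document}
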